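# Order barriers for parallel and robust integrators on tree tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel basis update & Galerkin integrator for tree tensor networks has a first-order error bound that is robust to small singular values. The vector field only needs to be bounded, Lipschitz continuous, and nearly tangent to the low-rank manifold near the solution. We determine how far the order can be raised under these assumptions. We consider all deterministic methods that access the vector field on linear spaces of tensors of bounded rank, where differential equations may be solved exactly. The worst-case error over all mode sizes is measured against the number of spaces used. If the equations are posed node by node, the optimal order is one when their rank is less than twice that of the solution, and two otherwise. A fully parallel two-step integrator attains order two. If the nodes may be coupled, at a sufficiently large fixed multiple of the rank, the optimal order is four for singular values bounded away from zero, but only three uniformly in the singular values. A gap between these two optimal orders persists for every finite degree of smoothness.

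## 1. Introduction

A tree tensor network (TTN) stores a tensor of high order through small factors attached to the nodes of a tree. When TTNs approximate the solution of

$$\dot A(t)=F(A(t)),\qquad A(0)=A_0, \tag{1.1}$$

the time integrator has to cope with small singular values of the matricizations.

The projector-splitting integrator [4], the rank-adaptive basis update & Galerkin (BUG) integrator [3] and the parallel BUG integrator of Ceruti, Kusch, Lubich and Sulz [2] do so by the same device. They replace (1.1) by Galerkin equations on linear spaces of low-rank tensors, with one factor varying in each equation. Their error bounds, which go back to [11], are of first order and *robust*, that is, independent of the singular values. These bounds take the Galerkin equations as solved exactly. They assume only that $F$ is bounded, Lipschitz continuous and nearly tangent near the solution.

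The integrator of [2], which extends the matrix method of [1], solves all node equations simultaneously and at the current rank. Its order might therefore be limited by parallelism, by the unaugmented rank, by the separation of the nodes, or by robustness itself. In this paper we separate these effects. For solutions of rank $r\ge2$, deterministic methods, and errors measured in the worst case over all mode sizes, we prove the following.

- With node equations of rank less than $2r$, no method exceeds order one. When run at the rank of the solution, the integrator of [2] thus has the best order in its class.
- With node equations of any bounded rank, no method exceeds order two, whether sequential or parallel. *Order two is attained robustly and fully in parallel at rank $2r$, without further smoothness of $F$.*
- With equations on arbitrary linear spaces of tensors of a fixed rank bound $\rho\ge30r$, the optimal order is four if the singular values are bounded below. *The optimal robust order is only three.*
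- If $F$ has $s$ bounded derivatives and the rank bound is large enough, order $2s+2$ is attainable on such spaces for singular values bounded below. No method has robust order above $2s+\frac32$.

Robustness therefore has a cost that no design of the integrator can remove. The orders refer to the number of Galerkin spaces, and hence to the number of basis changes. They do not count arithmetic operations. The constants in our upper bounds depend on the tree, the rank and the size of the neighbourhood in which $F$ is nearly tangent.

Robust second-order parallel integrators were given by Kusch [12] for matrices and by Kusch and Sulz [13] for TTNs. They also work at rank $2r$, and our parallel integrator is a close relative. Their analysis gives a finer dependence on the normal component, but it uses bounds on third derivatives of the solution, which Lipschitz continuity does not provide. The high-order matrix integrators of [8, 16, 17] likewise assume more regularity. Zhang [15] showed that one particular method, Strang projector splitting, is not robustly of second order. We know of no earlier barrier for all methods of this kind.

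The lower bounds use the classical technique of indistinguishable right-hand sides. For general initial value problems, see Kacewicz [10], who also showed that exact integrals gain an order, and Heinrich [9]. In those works a method receives finitely many values or functionals of $F$. Here it receives $F$ on entire subspaces. Our upper bounds rest on the slow motion of singular subspaces, which has a matrix counterpart in a lemma of Zhang and Hu [17, Lemma 3.2].

Section 2 sets out the notation and the class of methods. Section 3 proves the barriers. Sections 4 and 5 formulate and analyze a parallel and a coupled integrator, and Section 6 compares their errors with the barriers.

## 2. Tree tensor networks and trial spaces

### 2.1. Tree tensor networks

Fix a tree $\bar\tau$ as in [2], with leaves $1,\dots,d$ ($d\ge2$) and $\nu$ nodes. We identify a subtree $\tau\le\bar\tau$ with its set of leaves and write $\tau^c$ for the complement. For a set $S$ of leaves, let $\mathcal V_S=\bigotimes_{l\in S}\mathbb C^{n_l}$. The full tensor space $\mathcal V$ carries the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm.

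Let $U_S(Y)\subset\mathcal V_S$ be the range of the matricization of $Y$ with rows indexed by $S$. For disjoint sets,

$$U_{S\cup S'}(Y)\subset U_S(Y)\otimes U_{S'}(Y). \tag{2.1}$$

The *tree ranks* of $Y\ne0$ are $r_\tau=\dim U_\tau(Y)$ for $\tau<\bar\tau$, and their maximum is the *rank* of $Y$. We write $\sigma(Y)$ for the smallest nonzero singular value of these matricizations, and $\mathcal M=\mathcal M(Y)$ for the manifold of tensors with the same tree ranks. We use three standard facts; see [6, 7].

**(F1)** Every tensor with tree ranks at most $(r_\tau)$ lies in the closure of $\mathcal M$. Indeed, these tensors form the image of the TTN parametrization, and generic parameters give the maximal ranks.

**(F2)** The distance of $Z$ from $\mathcal M$ is at most the sum over $\tau<\bar\tau$ of the errors of best rank-$r_\tau$ approximation of its matricizations. This follows by projecting onto the dominant singular subspaces, parents before children.

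**(F3)** Let $Z$ be tangent to $\mathcal M$ at $X$, and matricize both at $\tau$. If orthogonal projections satisfy $\mathbf pX=0$ and $X\mathbf q=0$, then $\mathbf pZ\mathbf q=0$.

### 2.2. Node spaces

Let $\mathcal W\subset\mathcal V$ be a nonzero subspace and put $W_S=\sum_{Y\in\mathcal W}U_S(Y)$. Let $P_S$ be the orthogonal projection onto $W_S\otimes\mathcal V_{S^c}$, with $P_\emptyset=I$. By (2.1), $P_S\le P_{S'}$ whenever $S'\subset S$.

Set $\Pi_\tau=\prod_iP_{\tau_i}$ if $\tau$ has the direct subtrees $\tau_i$, and $\Pi_\tau=I$ if $\tau$ is a leaf. The *node space* of $\tau$ is

$$\mathcal N_\tau=\operatorname{ran}(\Pi_\tau P_{\tau^c})\supset\mathcal W .$$

We also define

$$Q_{\bar\tau}=\Pi_{\bar\tau},\qquad Q_\tau=(\Pi_\tau-P_\tau)P_{\tau^c}\quad(\tau<\bar\tau),\qquad \mathcal T(\mathcal W)=\sum_{\tau\le\bar\tau}\operatorname{ran}Q_\tau .$$

The *Galerkin equation* on a subspace $\mathcal N\ni Y$, with orthogonal projection $P_{\mathcal N}$, is

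$$\dot X(t)=P_{\mathcal N}F(X(t)),\qquad X(0)=Y. \tag{2.2}$$

For $\mathcal W=\operatorname{span}\{Y\}$, the Galerkin equations on the node spaces are the subflows $\Phi_l$ and $\Psi_\tau$ of [2], written without coordinates.

**Lemma 2.1.** *The $Q_\tau$ are mutually orthogonal projections, and for all $Z\in\mathcal V$,*

$$\operatorname{dist}(Z,\mathcal T(\mathcal W))^2\le\sum_{\tau<\bar\tau}\|(I-P_\tau)(I-P_{\tau^c})Z\|^2. \tag{2.3}$$

*If $\mathcal W$ is spanned by tensors whose ranks add up to $q$, then the elements of each node space have rank at most $q$, and those of $\mathcal T(\mathcal W)$ have rank at most $2q$.*

*Proof.* The projections $P_\tau$, $\tau<\bar\tau$, commute. List these subtrees so that each follows its own proper subtrees. The product of the projections preceding $\tau$ is then $\Pi_\tau\Theta_\tau$, where $\Theta_\tau\ge P_{\tau^c}$ acts only on the modes in $\tau^c$. Telescoping gives

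$$I=\Pi_{\bar\tau}+\sum_{\tau<\bar\tau}(\Pi_\tau-P_\tau)\Theta_\tau=\sum_{\tau\le\bar\tau}Q_\tau+\sum_{\tau<\bar\tau}(\Pi_\tau-P_\tau)(\Theta_\tau-P_{\tau^c}).$$

All terms on the right are orthogonal projections. Since they add up to $I$, they are mutually orthogonal. Each term of the last sum is dominated by $(I-P_\tau)(I-P_{\tau^c})$, which proves (2.3).

The space $\mathcal N_{\tau'}$ lies in $\operatorname{ran}P_{\tau^c}$ if $\tau'\le\tau$, and in $\operatorname{ran}P_\tau$ otherwise. Both rank bounds follow, since $\operatorname{ran}Q_{\tau'}\subset\mathcal N_{\tau'}$ and the spaces $W_\tau$, $W_{\tau^c}$ have dimension at most $q$. ∎

### 2.3. Methods and problems

**Definition 2.2 (Trial spaces).** A *trial space of width $\rho$* is a complex linear subspace $\mathcal N\subset\mathcal V$ whose elements have rank at most $\rho$. It is *nodal* if $\dim\sum_{Y\in\mathcal N}U_l(Y)\le\rho$ for all leaves $l$ with at most one exception.

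**Definition 2.3 (Methods).** A *method with $R$ trial spaces* is given $A_0$ and chooses trial spaces $\mathcal N_1,\dots,\mathcal N_R$ one after another. After each choice it receives the entire restriction of $F$ to that space. It then returns an arbitrary tensor as its approximation to $A(1)$. All choices are deterministic functions of the information received so far.

Node spaces are nodal, by the last paragraph of the proof of Lemma 2.1. A step of the integrator of [2] at rank $r$ uses $\nu$ nodal spaces of width $r$. Its augmentation only needs $F$ at the starting value, which lies in each of them. The integrators of [3, 4] use a bounded number of nodal spaces per step. So does any method that evaluates $F$ at a bounded number of low-rank tensors per step, since a line is nodal. Variable step sizes, backward substeps and memory of earlier steps are all allowed.

We say that $F$ is *of class $s$ with bound $K$* if $F$ and its real derivatives up to order $s-1$ are bounded by $K$ and have Lipschitz constant $K$.

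**Definition 2.4 (Problems).** The class $\mathcal P_s(K,r,\sigma)$ consists of all problems (1.1) on $[0,1]$, with arbitrary mode sizes $n_l$, such that

1. $F$ is of class $s$ with bound $K$;
2. $F(Y)$ is tangent to $\mathcal M(Y)$ at every $Y\ne0$;
3. $A(t)\ne0$ has constant tree ranks, all at most $r$, and $\sigma(A(t))\ge\sigma$.

These problems satisfy the assumptions of [2] with vanishing normal component. The choice $\sigma=0$ puts no restriction on the singular values and corresponds to robust error bounds.

## 3. Order barriers

### 3.1. Formulation of the barriers

**Theorem 3.1.** *For every $s\ge1$ there are $K_s,\kappa_s>0$ with the following property. Let $r\ge2$, $0\le\sigma\le r^{-1/2}$ and $K\ge K_s$. Consider a method with $R$ trial spaces of width $\rho$, and put*

$$m=8\rho R,\qquad \eta=\max(\sigma,1/m).$$

*Its worst-case error on $\mathcal P_s(K,r,\sigma)$ is at least*

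- *(a) $\kappa_1r^{-1/2}R^{-1}$, if $s=1$, the spaces are nodal and $\rho<2r$;*
- *(b) $\kappa_1m^{-2}$, if $s=1$ and the spaces are nodal;*
- *(c) $\kappa_1\eta^{-1}m^{-4}$, if $s=1$;*
- *(d) $\kappa_s\eta^{-1}m^{-2s-5/2}$, for every $s$.*

The hard problem depends on the method and on $R$. Its largest mode size is $2r$ in (a) and $m+3$ in the other cases.

### 3.2. Proof of the barriers

The barriers already occur for matrices. We take $n_1=n_2=n$ and $n_l=1$ for $l\ge3$. The tree ranks of $Y\in\mathbb C^{n\times n}$ are then its matrix rank or one. Every field of the form

$$F(Y)=\Omega_1(Y)\,Y+Y\,\Omega_2(Y) \tag{3.1}$$

is tangent to $\mathcal M(Y)$, being the velocity of the curve $e^{t\Omega_1}Ye^{t\Omega_2}$. For a nodal space $\mathcal N$, some subspace of dimension at most $\rho$ contains either the columns of all $Y\in\mathcal N$ or the columns of all their transposes.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The next lemma hides a rotation of the global phase from the method.

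**Lemma 3.2.** *Let $F_0$ be Lipschitz continuous with $F_0(e^{i\alpha}Y)=e^{i\alpha}F_0(Y)$ for real $\alpha$, and let its solution satisfy $1\le\|A(t)\|\le3$. Let $g$ be real and locally Lipschitz continuous with $g(e^{i\alpha}Y)=g(Y)$. Suppose that $g$ vanishes on the trial spaces chosen for $F_0$, and that $0\le g(A(t))\le1$. Then for one of the fields*

$$F_\pm(Y)=F_0(Y)\pm i\,g(Y)\,\chi(\|Y\|^2/9)\,Y$$

*the method has an error of at least $\frac12\int_0^1g(A(t))\,dt$.*

*Proof.* The three fields agree on the trial spaces chosen for $F_0$. By induction, the method makes the same choices and returns the same tensor for all of them. With $\gamma(t)=\int_0^tg(A(t'))\,dt'$, the solutions for $F_\pm$ are $e^{\pm i\gamma(t)}A(t)$. At $t=1$ their distance is at least $2\sin\gamma(1)\ge\gamma(1)$. ∎

The perturbation preserves the form (3.1) and the singular values of the solution. In cases (a)–(c) we use

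$$g(Y)=\tfrac13\operatorname{dist}(Y,\mathcal N_1\cup\dots\cup\mathcal N_R). \tag{3.2}$$

This function is Lipschitz continuous and at most $\|Y\|/3$. Hence $F_\pm-F_0$ is of class $1$ with an absolute bound.

*Proof of Theorem 3.1.*

**1. Nodal spaces of width less than $2r$.** Let $n=2r$ and

$$A(t)=r^{-1/2}\,\mathbf U(t)\mathbf U(t)^\top,\qquad \mathbf U(t)=\begin{pmatrix}I_r\\ tI_r\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&0\\ I_r&0\end{pmatrix}.$$

This curve solves (1.1) for $F_0(Y)=\chi(\|Y\|^2/9)(\Omega Y+Y\Omega^\top)$. Its $r$ nonzero singular values equal $(1+t^2)r^{-1/2}$.

Let $\mathcal N$ be one of the trial spaces. Since $\rho<2r$, some unit vector $z=(z_1,z_2)\in\mathbb C^r\times\mathbb C^r$ satisfies $z^*Y=0$ on $\mathcal N$ or $z^*Y^\top=0$ on $\mathcal N$. As $A(t)$ is symmetric,

$$\operatorname{dist}(A(t),\mathcal N)\ge\|z^*A(t)\|\ge r^{-1/2}\|z_1+tz_2\|.$$

Put $a=1/(12R)$. If $\|z_1+tz_2\|\le a$ for some $t\in[0,1]$, then $1\le\|z_1\|+\|z_2\|\le2\|z_2\|+a$, so that $\|z_2\|\ge1/3$. The set of such $t$ therefore has measure at most $6a$.

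Outside a set of measure at most $6aR=1/2$, the curve is thus at distance at least $ar^{-1/2}$ from all trial spaces. Lemma 3.2 gives (a).

**2. A solution that keeps entering new directions.** Let $n=m+3$, and denote the standard basis by $a_0,a_1,b,e_1,\dots,e_m$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$, extended by zero. Set

$$\lambda=\frac1{\eta\,m^{s+1}}\le1,\qquad w(t)=\lambda\sum_{j=1}^m\varphi(mt-j+1)\,e_j,$$

$$A(t)=(a_0+ta_1)a_0^\top+\eta\,(b+w(t))(b+w(t))^\top .$$

This matrix has rank two. Its singular values are $\sqrt{1+t^2}$ and $\eta(1+\|w(t)\|^2)\in[\eta,2\eta]$.

To obtain an autonomous equation, define

$$y=a_0^\top Ya_0,\qquad \theta(Y)=\operatorname{Re}\big(\bar y\;a_1^\top Ya_0\big),\qquad \psi(x)=\chi\Big(\frac{\|x\|^2}{4\eta^2}\Big)x,$$

$$F_0(Y)=\chi(\|Y\|^2/9)\Big(a_1a_0^\top Y+\dot w(\theta(Y))\,\psi(Y^\top b)^\top+\psi(Yb)\,\dot w(\theta(Y))^\top\Big).$$

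We have $\theta(A(t))=t$ and $\psi(A(t)b)=\eta(b+w(t))$, so $\dot A=F_0(A)$. The field has the form (3.1) and commutes with phase factors.

The $j$th derivative of $\psi$ is $O(\eta^{1-j})$, which is $O(\eta m^j)$ because $\eta\ge1/m$. On the ball $\|Y\|\le5$, which contains the support of $F_0$, the $j$th derivative of $\dot w\circ\theta$ is $O(\lambda m^{j+1})$. By the product rule,

$$\|D^jF_0\|=O(\eta\lambda m^{j+1})=O(m^{j-s}),\qquad 0\le j\le s.$$

The constants depend only on $s$, since the cut-offs are functions of Euclidean norms. Thus $F_0$ is of class $s$ with a bound independent of $m$ and $\eta$.

**3. What the trial spaces miss.** Run the method on $F_0$. Below we associate at most $2\rho$ vectors with each trial space. Let $\mathbf P$ project onto the orthogonal complement of all these vectors, their complex conjugates, and $a_0,a_1,b$. Then $\mathbf P$ is real and symmetric, and

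$$m\ge\operatorname{tr}\mathbf P=\sum_{j=1}^m\|\mathbf Pe_j\|^2\ge m-4\rho R=\frac m2 .$$

The terms of $w$ have disjoint supports. With $c_\varphi=\int\varphi^2$, it follows that

$$\int_0^1\|\mathbf Pw(t)\|^2\,dt\ge\tfrac12c_\varphi\lambda^2. \tag{3.3}$$

**4. Nodal spaces.** Choose vectors spanning the common column space of the elements of the trial space, or of their transposes. On each trial space we then have $\mathbf PY=0$ or $Y\mathbf P=0$. For the function (3.2),

$$3g(A(t))\ge\|\mathbf PA(t)\|\ge\eta\|\mathbf Pw(t)\|\ge\frac\eta\lambda\|\mathbf Pw(t)\|^2 .$$

For $s=1$ we have $\eta\lambda=m^{-2}$. Hence (3.3) and Lemma 3.2 give (b).

**5. Arbitrary spaces.** We use an observation of Flanders [5]. Let $X$ have maximal matrix rank in the trial space $\mathcal N$, and choose vectors spanning the columns of $X$ and $X^\top$. For $Y\in\mathcal N$, the curve $X+tY$ has constant rank near $t=0$. So $Y$ is tangent at $X$, and (F3) gives $\mathbf PY\mathbf P=0$. Therefore

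$$3g(A(t))\ge\|\mathbf PA(t)\mathbf P\|=\eta\|\mathbf Pw(t)\|^2 .$$

For $s=1$ we have $\eta\lambda^2=\eta^{-1}m^{-4}$, which gives (c).

**6. Smooth fields.** Keep $\mathbf P$ from part 5 and replace (3.2) by

$$g(Y)=m^{-1/2}\operatorname{Re}\big(\bar y\,\operatorname{tr}(\mathbf PY\mathbf P)\big).$$

This function is phase invariant and vanishes on all trial spaces. Since $\|\mathbf P\|\le m^{1/2}$, it is a quadratic form of norm at most one. Hence $F_\pm$ is of class $s$ with a bound depending only on $s$. Finally,

$$g(A(t))=m^{-1/2}\eta\|\mathbf Pw(t)\|^2\in[0,1],\qquad \eta\lambda^2=\eta^{-1}m^{-2s-2}.$$

So (3.3) and Lemma 3.2 give (d). ∎

## 4. A parallel two-step integrator

### 4.1. Formulation of the algorithm

Let $t_k=kh$ and $Y_{-1}=Y_0$. Given $Y_{k-1}$ and $Y_k$ of rank at most $r$, the step to $t_{k+1}$ has four parts.

1. **Merge the bases.** Form the node spaces $\mathcal N_\tau$ of $\mathcal W=\operatorname{span}\{Y_{k-1},Y_k\}$.
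2. **Solve the node equations** (*in parallel*). For every $\tau\le\bar\tau$, solve (2.2) on $\mathcal N_\tau$ over $[0,h]$ with initial value $Y_k$. Call the solution $X_\tau$.
3. **Augment.** Set $\widehat Y_{k+1}=\sum_{\tau\le\bar\tau}Q_\tau X_\tau(h)$.
4. **Truncate.** Choose $Y_{k+1}\ne0$ of rank at most $r$ with

$$\|Y_{k+1}-\widehat Y_{k+1}\|\le\vartheta+\nu\operatorname{dist}(\widehat Y_{k+1},\mathcal M(Y_k)). \tag{4.1}$$

Part 1 amounts to concatenating the factors of two TTNs and orthogonalizing them. Each equation in part 2 concerns one basis matrix or connecting tensor, with ranks at most $2r$. By Lemma 2.1, $\widehat Y_{k+1}$ has rank at most $4r$. Condition (4.1) admits both truncation with total error $\vartheta$ and hierarchical SVD truncation to the previous tree ranks.

The methods of [12, 13] enlarge the bases by a preliminary evaluation of $F$. Here the extra directions come from the previous step, and $F$ is used only within the parallel part. Bases from earlier stages are reused in other low-rank integrators as well, for example in [14].

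### 4.2. Robust error bound

We work under the three assumptions of [2], with the radius of the neighbourhood made explicit.

1. $F$ is bounded by $B$ and has Lipschitz constant $L$.
2. There is $\zeta>0$ such that, for every $k$, the component of $F(Y)$ normal to $\mathcal M(Y_k)$ has norm at most $\varepsilon$ at all $Y\in\mathcal M(Y_k)$ with $\|Y-A(t_k)\|<\zeta$.
3. $\|Y_0-A(0)\|\le\delta$.

**Theorem 4.1.** *Let assumptions 1 to 3 hold, and let $h\le h_0$. The parallel two-step integrator satisfies*

$$\|Y_k-A(t_k)\|\le c_1h^2+c_2\varepsilon+c_3\delta+c_4k\vartheta,\qquad t_k\le T,$$

*as long as the right-hand side is at most $\zeta/2$. The constants $c_i$ and $h_0>0$ depend only on $B$, $L$, $T$, $\zeta$, $r$ and the tree. They do not depend on the singular values or the mode sizes.*

Below, $C$ denotes constants with these dependencies. The proof rests on the following proposition, which is proved in Section 4.3. Up to the normal component, it says that a solution is closer to $\mathcal T(\mathcal W)$ than to $\mathcal W$ by a factor $h$.

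**Proposition 4.2.** *Let assumption 1 hold, and let $Y\ne0$ have rank at most $r$. Suppose that the normal component of $F$ is bounded by $\varepsilon$ at all points of $\mathcal M=\mathcal M(Y)$ at distance less than $\zeta/2$ from $Y$. Let $\dot Z=F(Z)$ with $Z(0)=Y$. For a subspace $\mathcal W\ni Y$, put $\Delta(t)=\operatorname{dist}(Z(t),\mathcal W)$. Then for $0\le t\le h\le h_0$,*

$$\operatorname{dist}(Z(t),\mathcal M)\le Ch\varepsilon, \tag{4.2}$$

$$\operatorname{dist}(Z(t),\mathcal T(\mathcal W))\le Ch\,(\varepsilon+\Delta(t)). \tag{4.3}$$

*If $\sigma(Y)\ge\sigma\ge2Bh$, then also*

$$\operatorname{dist}(Z(t),\mathcal T(\mathcal W))\le C\,(h\varepsilon+\Delta(t)^2/\sigma). \tag{4.4}$$

We also need the usual Galerkin estimate. If $X$ solves (2.2), the derivative of $X-P_{\mathcal N}Z$ is bounded by $L\|X-P_{\mathcal N}Z\|+L\operatorname{dist}(Z,\mathcal N)$. Gronwall's inequality gives

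$$\|X(t)-P_{\mathcal N}Z(t)\|\le Ch\max_{[0,h]}\operatorname{dist}(Z,\mathcal N),\qquad 0\le t\le h. \tag{4.5}$$

*Proof of Theorem 4.1.* Let $Z_k$ be the exact solution starting at $Y_k$, and let $\ell_k=\|Y_{k+1}-Z_k(h)\|$ be the local error. We argue by induction on the number of steps. At all earlier steps the error is then at most $\zeta/2$, so Proposition 4.2 applies there.

By (4.1) and (4.2),

$$\ell_k\le\vartheta+C\|\widehat Y_{k+1}-Z_k(h)\|+Ch\varepsilon. \tag{4.6}$$

Since $Q_\tau P_{\mathcal N_\tau}=Q_\tau$,

$$\widehat Y_{k+1}-Z_k(h)=\sum_\tau Q_\tau\big(X_\tau(h)-P_{\mathcal N_\tau}Z_k(h)\big)-(I-P_{\mathcal T(\mathcal W)})Z_k(h).$$

We bound the sum by (4.5), using $\mathcal W\subset\mathcal N_\tau$, and the last term by (4.3). This gives

$$\ell_k\le\vartheta+Ch\Big(\varepsilon+\max_{[0,h]}\Delta\Big). \tag{4.7}$$

For $k=0$ we use $\Delta\le Bh$. For $k\ge1$, assumption 1 yields

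$$\|Z_k(t)-Y_k-tF(Y_k)\|\le\tfrac12LBh^2,$$

$$\|Y_k-Y_{k-1}-hF(Y_k)\|\le\tfrac12LBh^2+(1+hL)\ell_{k-1}.$$

Comparing $Z_k(t)$ with $Y_k+\frac th(Y_k-Y_{k-1})\in\mathcal W$, we obtain $\Delta\le LBh^2+(1+hL)\ell_{k-1}$. Hence

$$\ell_0\le\vartheta+C(h\varepsilon+h^2),\qquad \ell_k\le\vartheta+C(h\varepsilon+h^3+h\ell_{k-1}).$$

For $Ch\le1/2$, summation gives $\sum_{j<k}\ell_j\le2k\vartheta+C(\varepsilon+h^2)$. Propagating the errors by the exact flow gives $\|Y_k-A(t_k)\|\le e^{LT}(\delta+\sum_{j<k}\ell_j)$, which completes the induction. ∎

**Remark 4.3 (Inexact substeps).** Solving each node equation by $\lceil1/h\rceil$ explicit Euler substeps adds $O(h^3)$ to (4.7), so the theorem remains valid. A time discretization error $\mathrm{tol}$ then takes $O(\mathrm{tol}^{-1})$ evaluations per node, as for a first-order method. The number of sweeps through the tree, which form the sequential part of the algorithm in [2], falls from $O(\mathrm{tol}^{-1})$ to $O(\mathrm{tol}^{-1/2})$.

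### 4.3. Slow motion of singular subspaces

Zhang and Hu [17, Lemma 3.2] show that a matrix solution stays near a matrix whose row space is close to the initial one. They assume approximate tangency at all matrices of rank at most $r$. On a tree, the rank constraint at an edge may be implied by the others, and the subspace on one side can then move quickly. We show that every edge has at least one slowly moving side.

Regard the tree as unrooted. If the root has only two direct subtrees, remove it and join them by an edge. Cutting an edge splits the leaves into two *sides* $S$ and $S^c$, with common rank $r_S=r_{S^c}$ on $\mathcal M$. A side that is not a single leaf splits at its end node into at least two smaller sides $S_i$, its *branches*.

Put $\bar r_S=\prod_ir_{S_i}$, or $\bar r_S=n_l$ if $S$ is the leaf $l$. By (2.1), $r_S\le\bar r_S$. Recursively, we call $S$ *loose* if

- $r_S<\bar r_S$, or
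- one branch of $S$ is loose and all its other branches have rank one.

**Lemma 4.4.** *In the setting of Proposition 4.2, let both sides of an edge be loose, and matricize all tensors at this edge. For $X\in\mathcal M$ with $\|X-Y\|<\zeta/4$, there are matrices $\mathbf G,\mathbf G',\mathbf E$ with*

$$F(X)=\mathbf GX+X\mathbf G'+\mathbf E,\qquad \|\mathbf G\|,\|\mathbf G'\|\le C,\qquad \|\mathbf E\|\le(r+1)\varepsilon .$$

*Proof.*

**1. A spare direction.** For a loose side $S$ there is a subspace $D_S\supsetneq U_S(X)$ with the following property. If $U_S(X')\subset D_S$ and $\dim U_S(X')\le r_S$, then $\dim U_{S'}(X')\le r_{S'}$ for all sides $S'\subset S$.

If $r_S<\bar r_S$, take $D_S=\bigotimes_iU_{S_i}(X)$, or $\mathbb C^{n_l}$ for a leaf, and use (2.1). Otherwise $r_S=r_{S_1}$ for a loose branch $S_1$, and we take $D_S=D_{S_1}\otimes\bigotimes_{i\ne1}U_{S_i}(X)$. The other factors are one-dimensional, so $X'$ has the same rank at $S_1$ as at $S$. The property follows by induction.

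**2. Exchanging singular vectors.** Let $X=\sum_{j=1}^{r_S}\sigma_ju_jv_j^*$ be a singular value decomposition. Choose a unit vector $u_0\in D_S$ orthogonal to all $u_j$, and a unit vector $v_0$ orthogonal to all $v_j$ with $\bar v_0\in D_{S^c}$. Put $\sigma_0=0$ and

$$\mathbf p_j=u_ju_j^*,\quad \mathbf q_j=v_jv_j^*\quad(j\ge1),\qquad \mathbf p_0=I-\sum_{j\ge1}\mathbf p_j,\quad \mathbf q_0=I-\sum_{j\ge1}\mathbf q_j .$$

For $0\le i,j\le r_S$, obtain $X^{ij}$ from $X$ by replacing $u_i$ by $u_0$ and $v_j$ by $v_0$. An index $0$ means no replacement. Then

$$\mathbf p_iX^{ij}=0,\qquad X^{ij}\mathbf q_j=0,\qquad \|X^{ij}-X\|\le\sqrt2(\sigma_i+\sigma_j).$$

Every edge has a side contained in $S$ or in $S^c$. By part 1 and (F1), $X^{ij}$ is therefore a limit of points of $\mathcal M$. It has rank exactly $r_S$ at our edge, so the projections onto the column and row spaces converge as well.

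If $\sqrt2(\sigma_i+\sigma_j)\le\zeta/4$, passing to the limit with (F3) gives $\|\mathbf p_iF(X^{ij})\mathbf q_j\|\le\varepsilon$. We use the Lipschitz bound in this case and $\|F(X)\|\le B$ otherwise. This yields

$$\|\mathbf p_iF(X)\mathbf q_j\|\le\varepsilon+\Lambda(\sigma_i+\sigma_j),\qquad \Lambda=\sqrt2\max(L,4B/\zeta).$$

**3. Assembling the blocks.** Write $\mathbf p_iF(X)\mathbf q_j=\mathbf E_{ij}+(\sigma_i+\sigma_j)\mathbf H_{ij}$, where both matrices are multiples of the left-hand side, $\|\mathbf E_{ij}\|\le\varepsilon$ and $\|\mathbf H_{ij}\|\le\Lambda$. Different blocks are orthogonal. Their sums $\mathbf E$ and $\mathbf H$ thus have norms at most $(r+1)\varepsilon$ and $(r+1)\Lambda$.

With $\mathbf J=\sum_{j\ge1}v_ju_j^*$ we have $X\mathbf J=\sum_i\sigma_i\mathbf p_i$ and $\mathbf JX=\sum_j\sigma_j\mathbf q_j$. Hence $F(X)=(\mathbf H\mathbf J)X+X(\mathbf J\mathbf H)+\mathbf E$. ∎

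*Proof of Proposition 4.2.* We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows in the limit. Put

$$\beta=\max_{[0,h]}\operatorname{dist}(Z,\mathcal M),\qquad \omega=h(\varepsilon+\beta).$$

Let $P_S^0$ project onto $U_S(Y)\otimes\mathcal V_{S^c}$. We call a side $S$ *slow* if for every $t\in[0,h]$ there is a matrix $\mathbf M$, acting on the modes in $S$, with

$$\|\mathbf M-I\|_2\le Ch,\qquad \|(I-P_S^0)\mathbf MZ(t)\|\le C\omega. \tag{4.8}$$

**1. If both sides of an edge are loose, both are slow.** For each $t$ there is $X\in\mathcal M$ with $\|Z(t)-X\|\le\min(\beta+\varepsilon,Bh)$. For small $h_0$ we have $\|X-Y\|\le2Bh<\zeta/4$. Lemma 4.4 and the Lipschitz bound give

$$\dot Z=\mathbf GZ+Z\mathbf G'+\mathbf E,\qquad \|\mathbf G\|,\|\mathbf G'\|\le C,\qquad \|\mathbf E\|\le C(\varepsilon+\beta).$$

By continuity, the same $\mathbf G,\mathbf G'$ serve near $t$ if the last bound is increased by $\varepsilon$. We can therefore choose them piecewise constant on $[0,h]$.

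Solve $\dot{\mathbf M}=-\mathbf M\mathbf G$ and $\dot{\mathbf M}'=-\mathbf G'\mathbf M'$, starting from the identity. Both solutions are $I+O(h)$, and

$$\mathbf M(t)Z(t)\mathbf M'(t)=Y+\int_0^t\mathbf M\mathbf E\mathbf M'\,dt' .$$

Apply $I-P_S^0$ and multiply by $\mathbf M'(t)^{-1}$ from the right. This gives (4.8). The argument for $S^c$ is symmetric.

**2. A side that is not loose is slow.** We use induction on its size. For a leaf, $r_S=n_l$ and $P_S^0=I$. Otherwise $r_S=\bar r_S$, so $P_S^0=\prod_iP_{S_i}^0$.

A branch that is not loose is slow by induction. Suppose that a branch $S_i$ is loose. Since $S$ is not, another branch has rank at least two, and so $r_S>r_{S_i}$. Now $S^c$ is a branch of $S_i^c$, which gives $\bar r_{S_i^c}\ge r_S>r_{S_i^c}$. Thus $S_i^c$ is loose too, and $S_i$ is slow by part 1.

All branches are therefore slow, with matrices $\mathbf M_i$. The matrix $\mathbf M=\bigotimes_i\mathbf M_i$ satisfies (4.8), because

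$$\|(I-P_S^0)\mathbf MZ\|\le\sum_i\|(I-P_{S_i}^0)\mathbf MZ\|\le C\sum_i\|(I-P_{S_i}^0)\mathbf M_iZ\| .$$

**3. The robust estimates.** By parts 1 and 2, every edge has a slow side $S$. The tensor $\mathbf M^{-1}P_S^0\mathbf MZ(t)$ has rank at most $r_S$ at that edge and lies within $C\omega$ of $Z(t)$. By (F2), $\beta\le Ch(\varepsilon+\beta)$. For small $h_0$ this proves (4.2) and $\omega\le Ch\varepsilon$.

Since $Y\in\mathcal W$, we have $P_S\ge P_S^0$. As $\mathbf M$ commutes with $P_{S^c}$,

$$\|(I-P_S)(I-P_{S^c})Z\|\le\|(I-P_S^0)\mathbf MZ\|+\|I-\mathbf M\|_2\,\|(I-P_{S^c})Z\|\le Ch(\varepsilon+\Delta).$$

Together with (2.3), this proves (4.3).

**4. The estimate for large singular values.** At a given edge, let $Z'$ be the SVD truncation of $Z=Z(t)$ to rank $r_S$. Then $\|Z-Z'\|\le\beta$ and $Z'=Z(Z')^+Z$. Since $\|Z-Y\|\le Bh\le\sigma/2$, the pseudoinverse satisfies $\|(Z')^+\|_2\le2/\sigma$. Hence

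$$\|(I-P_S)(I-P_{S^c})Z\|\le\beta+\frac2\sigma\|(I-P_S)Z\|\,\|(I-P_{S^c})Z\|\le Ch\varepsilon+\frac{2\Delta^2}\sigma .$$

With (2.3), this gives (4.4). ∎

## 5. A coupled integrator

### 5.1. Formulation of the algorithm

To pass order two, a method must use trial spaces that are not nodal. The following one is designed to test the remaining barriers, and we make no claim about its efficiency. Fix $s\ge1$. The step from $Y_k$ has three parts.

1. **Initialize.** Set $X^0(t)=Y_k$ for $0\le t\le h$.
2. **Iterate.** For $j=0,\dots,2s+1$, set $\mathcal W^j=\operatorname{span}\{X^j(ih/s):i=0,\dots,s\}$. Let $X^{j+1}$ solve (2.2) on $\mathcal T(\mathcal W^j)$ with initial value $Y_k$.
3. **Truncate.** Choose $Y_{k+1}$ as in (4.1), with $\widehat Y_{k+1}=X^{2s+2}(h)$.

By Lemma 2.1, the $2s+2$ trial spaces have widths $\rho_1=2r$ and $\rho_{j+1}=2(r+s\rho_j)$. We denote the last of them by $\rho_*(s,r)$. In particular, $\rho_*(1,r)=30r$.

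### 5.2. Robust and non-robust error bounds

**Theorem 5.1.** *Let assumptions 1 to 3 hold, let $F$ be of class $s$ with bound $K$, and let $h\le h_0$. With $\mu=h^{s+2}$, the coupled integrator satisfies*

$$\|Y_k-A(t_k)\|\le c_1\mu+c_2\varepsilon+c_3\delta+c_4k\vartheta,\qquad t_k\le T,$$

*as long as the right-hand side is at most $\zeta/2$. If $2Bh\le\sigma\le1$ and $\sigma(Y_j)\ge\sigma$ for all $j<k$, the same holds with $\mu=h^{2s+2}/\sigma$. The constants depend only on $s$, $K$ and the quantities listed in Theorem 4.1.*

*Proof.* Let $Z$ be the exact solution starting at $Y_k$, and put

$$\xi_j=\max_{0\le i\le s}\|X^j(ih/s)-Z(ih/s)\| .$$

Then $\xi_0\le Bh$. We apply Proposition 4.2 with $\mathcal W=\mathcal W^j$ and write $\mathcal T=\mathcal T(\mathcal W^j)$.

At the points $t=ih/s$ we have $\Delta(t)\le\xi_j$. By (4.3),

$$\operatorname{dist}(Z(ih/s),\mathcal T)\le Ch(\varepsilon+\xi_j).$$

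The $s$th derivative of $Z$ is Lipschitz continuous. Polynomial interpolation of the values $X^j(ih/s)$ therefore gives $\Delta(t)\le C(\xi_j+h^{s+1})$ on $[0,h]$. It follows that

$$\operatorname{dist}(Z(t),\mathcal T)\le C(h\varepsilon+h\xi_j+\mu),\qquad 0\le t\le h.$$

For the first choice of $\mu$, this is (4.3). For the second, use (4.3) if $\xi_j\ge h^{s+1}$ and (4.4) otherwise.

Combining both distance bounds with (4.5), we obtain

$$\xi_{j+1}\le Ch(\varepsilon+\xi_j+\mu).$$

For $h\le1$ we have $h^{2s+2}\le\mu$, so $2s+2$ iterations give $\xi_{2s+2}\le Ch(\varepsilon+\mu)$. By (4.6), the local error is at most $\vartheta+Ch(\varepsilon+\mu)$. The global bound follows by induction and error propagation, as in Theorem 4.1. ∎

## 6. Comparison with the barriers

Let $\operatorname{err}(R)$ be the infimum of the worst-case errors on $\mathcal P_s(K,r,\sigma)$ over all methods with $R$ trial spaces of width $\rho$. Let $\operatorname{err}_{\rm nodal}(R)$ be the infimum over those that use only nodal spaces.

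**Theorem 6.1 (Optimal orders).** *Fix the tree, $r\ge2$, $s\ge1$, $K\ge K_s$ and $\rho$. The following bounds hold for $0\le\sigma\le r^{-1/2}$ and $R\ge R_0$, where $R_0$ and the implied constants are independent of $R$ and $\sigma$.*

- *(a) If $s=1$ and $r\le\rho<2r$, then $\operatorname{err}_{\rm nodal}(R)\asymp R^{-1}$.*
- *(b) If $s=1$ and $\rho\ge2r$, then $\operatorname{err}_{\rm nodal}(R)\asymp R^{-2}$.*
- *(c) If $s=1$ and $\rho\ge30r$, then $\operatorname{err}(R)\asymp\min(R^{-3},\sigma^{-1}R^{-4})$.*
- *(d) If $\rho\ge\rho_*(s,r)$, then $\operatorname{err}(R)\gtrsim R^{-2s-3/2}$ for $\sigma=0$, whereas $\operatorname{err}(R)\lesssim\sigma^{-1}R^{-2s-2}$ for $\sigma\ge R_0/R$.*

*The rates in (a) and (b) are attained by methods that solve all equations of a time step in parallel.*

*Proof.* The lower bounds are those of Theorem 3.1.

For the upper bounds, take $Y_0=A_0$, $B=L=K$, $\zeta=1$ and $\varepsilon=\delta=0$. Set $\vartheta=h^{2s+3}$ and choose every $Y_k$ in $\mathcal M(A_0)$, which (4.1) permits. Both integrators use a fixed number of trial spaces per step, so we can take $h\asymp1/R$.

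Theorem 4.1 gives (b). For (a), run the algorithm of Section 4 with $\mathcal W=\operatorname{span}\{Y_k\}$. Its node spaces have width $r$, and (4.7) with $\Delta\le Bh$ gives a local error $O(h^2)$.

The first bound of Theorem 5.1 gives an error $O(h^{s+2})$ for every $\sigma$. If $\sigma\ge4Kh$ and $h$ is small, this error is at most $\sigma/2$. Since $Y_k$ and $A(t_k)$ have the same tree ranks, we then have $\sigma(Y_k)\ge\sigma/2\ge2Bh$. The second bound of Theorem 5.1 now gives an error $O(h^{2s+2}/\sigma)$. This proves (d), and it proves (c) for $\sigma\ge4Kh$. For $\sigma<4Kh$, the minimum in (c) is of order $h^3$, so the first bound suffices. ∎

For Lipschitz fields, the first-order bound of [2] can thus be raised by exactly one order while keeping one equation per node. This requires doubling the rank in those equations, and it requires no loss of parallelism. For $s\ge2$, part (d) separates the robust from the non-robust order but determines neither exactly. Randomized methods are not covered by the barriers.

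## References

1. G. Ceruti, J. Kusch and C. Lubich, *A parallel rank-adaptive integrator for dynamical low-rank approximation*, arXiv:2304.05660.
2. G. Ceruti, J. Kusch, C. Lubich and D. Sulz, *A parallel basis update and Galerkin integrator for tree tensor networks*, arXiv:2412.00858.
3. G. Ceruti, C. Lubich and D. Sulz, *Rank-adaptive time integration of tree tensor networks*, SIAM J. Numer. Anal. 61 (2023).
4. G. Ceruti, C. Lubich and H. Walach, *Time integration of tree tensor networks*, SIAM J. Numer. Anal. 59 (2021).
5. H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. 37 (1962).
6. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. 31 (2010).
7. W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, Springer, 2012.
8. C. D. Hauck, J. Kusch and S. Schotthöfer, *High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation*, arXiv:2608.27749.
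9. S. Heinrich, *Complexity of initial value problems in Banach spaces*, Zh. Mat. Fiz. Anal. Geom. 9 (2013).
10. B. Kacewicz, *How to increase the order to get minimal-error algorithms for systems of ODE*, Numer. Math. 45 (1984).
11. E. Kieri, C. Lubich and H. Walach, *Discretized dynamical low-rank approximation in the presence of small singular values*, SIAM J. Numer. Anal. 54 (2016).
12. J. Kusch, *Second-order robust parallel integrators for dynamical low-rank approximation*, arXiv:2403.02834.
13. J. Kusch and D. Sulz, *Robust second-order time integration of tree tensor networks*, arXiv:2610.11747.
14. J. Nakao, J.-M. Qiu and L. Einkemmer, *Reduced augmentation implicit low-rank (RAIL) integrators for advection-diffusion and Fokker–Planck models*, SIAM J. Sci. Comput. 47 (2025).
15. S. Zhang, *A counterexample to robust second-order convergence of the Strang projector-splitting integrator*, arXiv:2608.12893.
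16. S. Zhang, *Robust high-order BUG integrators without basis augmentation*, arXiv:2611.15175.
17. S. Zhang and J. Hu, *Robust high-order projector-splitting integrators*, arXiv:2608.17157.
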